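\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\gse}{\mathrm{ge}^{\mathrm{se}}}
\newcommand{\gor}{\mathrm{ge}^{\mathrm{or}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Exact Recovery in the Presence of\\ Log-Concave White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

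\begin{document}
\maketitle

\begin{abstract}
This note determines how harmless uncorrelated log-concave observation errors can be, for the two performance measures compared by Foucart and Paouris. We construct a uniformly log-concave sequence $e$ with identity covariance, together with a single nonlinear map that recovers $f$ exactly from $f+e$. Recovery is almost sure for each fixed $f\in\ell_r$, $r<\infty$, and almost surely it is simultaneous for all $f\in\ell_r$, $r<2$. Neither range can be enlarged for any log-concave white noise. Moreover, given the first $m=2^n$ observations, every norm-one linear functional on the Euclidean ball of radius $\tau\in[1,\sqrt m]$ can be estimated with worst-case expected error $(\tau^2/m)^{1/4}$, up to logarithmic factors. This rate is optimal among all isotropic log-concave noises, whereas linear maps incur a constant error.
\end{abstract}

\section{Introduction}

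We consider the Optimal Recovery problem with random observation errors in its plainest high-dimensional form. A vector $f\in\R^m$ is accessible through:
\begin{itemize}
\item a model assumption $f\in\cK$, where $\cK$ is typically a multiple of the unit ball $B_r^m$ of $\ell_r^m$;
\item the data $y=f+e$, where the random vector $e$ is log-concave and isotropic, i.e., it has mean zero and identity covariance.
\end{itemize}
We also allow $m=\infty$. A random sequence $(e_i)_{i\ge1}$ is called a \emph{log-concave white noise} if each $(e_1,\dots,e_m)$ is log-concave and isotropic.

A linear functional $\ip qf$ is estimated by applying a Borel map $\Delta:\R^m\to\R$ to the data. Following \cite{FP}, the quality of $\Delta$ is measured by one of
\[
\gse_p(\Delta)^p=\sup_{f\in\cK}\E\,|\ip qf-\Delta(f+e)|^p,
\qquad
\gor_p(\Delta)^p=\E\sup_{f\in\cK}|\ip qf-\Delta(f+e)|^p .
\]
The first quantity comes from Statistical Estimation and gives a guarantee for each $f$. The second comes from Optimal Recovery and gives a guarantee for all $f$ at once.

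For Gaussian errors, Donoho \cite{Don} showed that linear maps are near-optimal. Foucart and Paouris \cite[Theorem 10]{FP} state that this persists for $\gor_p$ under any log-concave noise, with a constant depending only on $p$. That statement is not correct in full generality. The proof of \cite[Lemma 12]{FP} conditions one component of $e$ on the orthogonal ones and then uses its unconditional variance. A textbook example shows the difference: for a scalar observed $m$ times with independent uniform errors, the midrange has error of order $1/m$, against $1/\sqrt m$ for linear maps.

This example, however, involves a one-dimensional model pointing in a favorable direction. With the same noise, a single coordinate of $f\in B_r^m$ cannot be estimated with vanishing error. One might therefore expect linear maps to remain near-optimal for most functionals, or for large model sets, or when the noise is uniformly log-concave. We show that these expectations fail as well, and we find the extent of the failure.

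Precisely, we construct (Theorem \ref{Main}) one uniformly log-concave white noise and one map $\Delta:\R^\N\to\R^\N$ such that
\begin{align}
\label{each}
\text{for each }f\in\ell_r,\quad \bP[\Delta(f+e)=f]&=1 &&\text{whenever } r<\infty,\\
\label{all}
\bP[\Delta(f+e)=f\text{ for all }f\in\ell_r]&=1 &&\text{whenever } r<2 .
\end{align}
No log-concave white noise allows for $r=\infty$ in \eqref{each} or for $r=2$ in \eqref{all} (Corollary \ref{NoExact}). The underlying finite-dimensional estimate is sharp, too. If $m$ is a power of two, $1\le\tau\le\sqrt m$, and $\cK=\tau B_2^m$, then Theorems \ref{Lower} and \ref{Main} give
\begin{equation}
\label{rate}
\frac{c}{\ln m}\Big(\frac{\tau^2}{m}\Big)^{1/4}
\le\ \inf_e\ \sup_{\|q\|_2=1}\ \inf_\Delta\ \gse_2(\Delta)\
\le C\ln^4m\,\Big(\frac{\tau^2}{m}\Big)^{1/4},
\end{equation}
where $e$ ranges over isotropic log-concave vectors. Linear maps have $\gse_2\ge1/\sqrt2$ here. On the same balls, the conclusion of \cite{FP} about $\gor_p$ turns out to be true, so the two performance measures behave in opposite ways.

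The closest earlier result known to us is \cite[Theorem 4.1]{Clo}. There, a branching Markov chain produces a log-concave measure on a Hilbert space that is singular to each of its nonzero translates. In our language, any two given signals can be told apart. Pairwise singularity does not in general provide one recovery map for a continuum of signals, see \cite{MPW}, and it gives neither the thresholds in \eqref{each}--\eqref{all} nor the rate \eqref{rate}. Our construction is a different one. It cuts the Gaussian measure by many random slabs, as Nazarov did in \cite{Naz}, and compensates for the removed mass in the manner of Kahane's martingales \cite{Kah}. Estimating a shift from observations near the boundary of the support is a classical idea, see e.g. \cite{RS}. The points to be established are that the compensation is compatible with log-concavity and that one choice of slabs serves all signals and all functionals.

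Section \ref{SecBG} collects the tools and Section \ref{SecLB} proves the lower bounds. Section \ref{SecStep} describes one step of the construction, which is iterated in Section \ref{SecMain}. Throughout, $|\cdot|$ is the Euclidean norm, while $c$, $C$, $\lesssim$, and $O(\cdot)$ refer to absolute constants.

\section{Background Information}
\label{SecBG}

\subsection{Facts about log-concave random vectors}

Let $e\in\R^m$ be isotropic and log-concave, with density $\exp(-V)$. If $|q|=1$, then the density of $\ip qe$ is at most $1$ and $\bP[\pm\ip qe>0]\ge1/3$, see \cite{BGVV}. The differential entropy $\mathsf h(e)=\E V(e)$ satisfies
\begin{equation}
\label{slicing}
-Cm\le\inf V\le \mathsf h(e)\le\inf V+m .
\end{equation}
The first inequality is the slicing theorem \cite{KL}, and the last one can be found in \cite{BM}. The recently proved Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem 1.1]{BKL} states that
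\begin{equation}
\label{KLS}
\Var F(e)\le C\,\E|\nabla F(e)|^2
\end{equation}
for every square-integrable, locally Lipschitz $F$. These two deep results are used only in Section \ref{SecLB}.

A probability measure is $\beta$-uniformly log-concave if its density is $\exp(-\beta|x|^2/2)$ times a log-concave function. Under such a measure, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2\exp(-\beta t^2/2)$. The property passes to products, to marginals, and to nondegenerate weak limits. Moreover, log-concave measures on $\R^m$ that converge weakly to a nondegenerate limit also converge in total variation \cite{CS}.

\subsection{Poisson and Gaussian sums}

Let $\Pi$ be a Poisson process with finite intensity measure $\lambda$. Its restrictions to disjoint sets are independent, it misses a set $A$ with probability $\exp(-\lambda(A))$, and the $i$th cumulant of $\sum_{u\in\Pi}F(u)$ is $\int F^i\,d\lambda$. We also need a standard property of Gaussian vectors.

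\begin{lem}
\label{Hermite}
If $g_1,\dots,g_k$ are jointly Gaussian with correlation matrix $\Gamma$, then
$\Var\sum_i\xi_i(g_i)\le\|\Gamma\|_{2\to2}\sum_i\Var\xi_i(g_i)$ for all bounded Borel functions $\xi_i$.
\end{lem}

\begin{proof}
Standardize the $g_i$ and expand the $\xi_i$ in orthonormal Hermite polynomials. The left-hand side becomes $\sum_{d\ge1}\sum_{i,j}\widehat\xi_i(d)\widehat\xi_j(d)(\Gamma_{ij})^d$. Apply Schur's product theorem to $\|\Gamma\|_{2\to2}\Id-\Gamma$ and to the $(d-1)$th entrywise power of $\Gamma$. It shows that the $d$th entrywise power has norm at most $\|\Gamma\|_{2\to2}$.
\end{proof}

\subsection{Sections of convex bodies}

The volume radius $\vrad(A)$ of a $k$-dimensional convex body is the radius of the $k$-dimensional Euclidean ball with the same volume.

\begin{lem}
\label{Section}
For every symmetric convex body $A\subseteq\R^m$, $m\ge2$, and every $k\le m$, there is a $k$-dimensional subspace $E$ with $\vrad(A\cap E)\ge c\,\vrad(A)/\ln m$.
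\end{lem}

\begin{proof}
We use the $MM^*$-estimate combined with Urysohn's inequality, see \cite{Pis}: one can write $A=HA_0$ with $\det H=1$ so that the spherical average of $\|\cdot\|_{A_0}$ is at most $C\ln m/\vrad(A)$. For a uniformly random $k$-dimensional subspace $F$, polar integration and Jensen's inequality give
\[
\E\ln\vrad(A_0\cap F)\ge\ln\big(c\,\vrad(A)/\ln m\big).
\]
Let $J_F$ be the Jacobian of $H$ on $F$ and let $s_i$ be the singular values of $H$. By the Cauchy--Binet formula, $J_F^2$ is a convex combination of the products $\prod_{i\in I}s_i^2$ over $k$-element sets $I$, and its weights have equal expectations. Concavity of the logarithm yields $\E\ln J_F\ge(k/m)\ln\det H=0$. Hence some $E=HF$ is suitable.
\end{proof}

\section{The Lower Bounds}
\label{SecLB}

This section identifies what no log-concave noise can permit.

\begin{thm}
\label{Lower}
Let $e\in\R^m$, $m\ge2$, be isotropic and log-concave.
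\begin{enumerate}
\item[(i)] If $\cK=\tau B_2^m$ with $1\le\tau\le\sqrt m$, then $\inf_\Delta\gse_1(\Delta)\ge c\,(\tau^2/m)^{1/4}/\ln m$ for some unit vector $q$.
\item[(ii)] If $\cK\supseteq B_2^m$, then $\inf_\Delta\gor_1(\Delta)\ge c$ for every unit vector $q$.
\item[(iii)] If $\cK\supseteq B_\infty^m$, then $\inf_\Delta\gse_2(\Delta)\ge c$ for every unit vector $q$.
\end{enumerate}
\end{thm}

The linear map $\ip q\cdot$ has $\gor_p\lesssim p$ by Borell's lemma. Thus (ii) restores the conclusion of \cite{FP} for direct observations and model sets containing $B_2^m$.

\begin{proof}
(i) Consider the convex set $A'=\{x:V(x)\le\inf V+4m,\ |x|\le2\sqrt m\}$. By Markov's inequality and \eqref{slicing}, it has probability at least $1/2$, hence volume at least $c^m$. Averaging over $x_0\in A'$, we find $x_0$ such that
\[
A=(A'-x_0)\cap(x_0-A')
\]
has volume at least $2^{-m}\vol(A')$. The set $A$ is symmetric, $A\subseteq2\sqrt mB_2^m$, and $\vrad(A)\ge c\sqrt m$.

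Put $t=\tau/(2\sqrt m)$ and $k=\lceil tm\rceil\le2tm$. Take $E$ from Lemma \ref{Section}, and let $f$ be uniform on $t(A\cap E)\subseteq\cK$ and independent of $e$. Its entropy in $E$ satisfies
\[
\mathsf h(f)\ge k\ln\frac{ct\sqrt{m/k}}{\ln m}\ge k\ln\frac{c'\sqrt t}{\ln m}.
\]
We bound the entropy of $y=f+e$ by a convexity argument in the spirit of \cite{CZ}. The vector $y'=(y+tx_0)/(1+t)$ is a convex combination of $e$ and of a point of $A'$. Gibbs' inequality therefore gives $\mathsf h(y')\le\E V(y')\le\mathsf h(e)+4mt$. It follows that
\[
\mathsf h(f)-\mathsf h(f\,|\,y)=\mathsf h(y)-\mathsf h(e)\le m\ln(1+t)+4mt\le5k .
\]
Suppose that each vector of an orthonormal basis of $E$ admits a recovery map with $\gse_1\le\rho$. A random variable $\xi$ has entropy at most $\ln(6\,\E|\xi|)$, so $\mathsf h(f\,|\,y)\le k\ln(6\rho)$. Altogether, $\rho\ge c\sqrt t/\ln m$.

(ii) Let $A_+,A_-\subseteq\R^m$ be at distance at least $1$. Applying \eqref{KLS} to $\min\{1,\operatorname{dist}(\cdot,A_+)\}$ gives
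\begin{equation}
\label{sep}
\bP[e\in A_+]\,\bP[e\in A_-]\le C\,\bP[e\notin A_+\cup A_-].
\end{equation}
Assume that $\gor_1(\Delta)\le\eps^2$ and set
\[
A_\pm=\Big\{x:\ \pm\ip qx>\eps,\ \sup_{|f|\le1}|\ip qf-\Delta(f+x)|\le\eps\Big\}.
\]
If $x_\pm\in A_\pm$ were within distance $2$, evaluating $\Delta$ at their midpoint would give $\ip q{x_+-x_-}\le2\eps$, which is false. Thus \eqref{sep} applies. Since $\bP[e\notin A_+\cup A_-]\le3\eps$ and $\bP[e\in A_\pm]\ge1/3-3\eps$, we obtain $\eps\ge c$.

(iii) Let $f$ be independent of $e$, with independent entries of density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. We may assume that $\Delta$ is bounded. Let $\rho^2=\E(\ip qf-\Delta(f+e))^2$ and
\[
F(x)=\E_f\big[\ip q{f+x}-\Delta(f+x)\big].
\]
On the one hand, $\E(F(e)-\ip qe)^2\le\rho^2$. On the other hand, we can differentiate $F$ by differentiating the density of $f$. The resulting scores are centered and orthogonal, so Bessel's inequality gives $|\nabla F(x)|^2\le\pi^2\,\E_f(\ip qf-\Delta(f+x))^2$. By \eqref{KLS}, $1-\rho\le(\Var F(e))^{1/2}\le C\rho$. Hence $\gse_2(\Delta)\ge\rho\ge c$.
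\end{proof}

\begin{cor}
\label{NoExact}
For any log-concave white noise, no Borel map satisfies \eqref{each} with $r=\infty$, and none satisfies \eqref{all} with $r=2$. This remains true if $f$ is restricted to the unit ball.
\end{cor}

\begin{proof}
In the first case, take $f$ with independent entries as in the proof of (iii). Exact recovery would force $\E[f_1\,|\,y_1,\dots,y_m]\to f_1$ in $L_2$, contradicting the bound $\rho\ge c$.

In the second case, there would be a set $\Omega\subseteq\R^\N$ of full measure whose distinct points are at $\ell_2$-distance more than $2$. Choose sets $A_\pm\subseteq\Omega\cap\{\pm x_1>0\}$, compact in the product topology, with total measure at least $1-\eps$. By compactness, their projections onto some $\R^m$ are at distance at least $1$. This contradicts \eqref{sep} when $\eps$ is small.
\end{proof}

\section{One Step of the Construction}
\label{SecStep}

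In this section, $m=2^n$ with $n$ larger than an absolute constant, and $\gamma$ is the standard normal density on $\R$. We set
\[
R=\sqrt{2000\ln m},\qquad \alpha=R^6,\qquad M=\frac{m}{\alpha\gamma(R)}\le m^{1001}.
\]
For a matrix, $\|\cdot\|_\Sigma$ denotes the sum of the absolute values of the entries.

We start from a probability measure $\nu$ on $\R^m$ which is \emph{admissible}. This means that it is symmetric and $\frac12$-uniformly log-concave, that $\|\Cov\nu-\Id\|_\Sigma\le1/8$, and that its last $m/2$ coordinates form a standard Gaussian vector independent of the others. By concentration,
\begin{equation}
\label{conc}
\nu\{|\ip vx|>t|v|\}\le2\exp(-t^2/4),\qquad
\nu\{||x|-\sqrt m|>1+t\}\le2\exp(-t^2/4).
\end{equation}

\subsection{Cutting by random slabs}

Let $\Pi$ be a Poisson process on $\R^m$ whose intensity $\lambda$ is $M$ times the law $N(0,\Id/m)$. Define
\begin{gather*}
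D=\{x:|x|^2\le m(1+R^{-2})\},\\
C_0(x)=\{u:|\ip ux|>R\},\qquad C_1(x)=\{u:|\ip ux|\ge R-1/R\}.
\end{gather*}
The new measure is $\mu=w\nu/Z$, where
\[
w(x)=\one_D(x)\;\one_{\{\Pi\cap C_0(x)=\emptyset\}}\;\exp\big(\lambda(C_0(x))\big),
\qquad Z=\int w\,d\nu .
\]
Thus $\nu$ is restricted to the slabs $|\ip ux|\le R$, $u\in\Pi$, and the exponential factor ensures that $\E\,w(x)=1$ on $D$. This factor is not log-concave, but its effect is small.

\begin{lem}
\label{Convex}
If $\nu$ is $\beta$-uniformly log-concave and $Z>0$, then $\mu$ is symmetric and $(\beta-4R^{-3})$-uniformly log-concave.
\end{lem}

\begin{proof}
The two indicators define a symmetric convex set. With $t=|x|$ and $\rho=R\sqrt m/t$, we have $\lambda(C_0(x))=2M\int_\rho^\infty\gamma$. The Hessian of this radial function has eigenvalues $2M\gamma(\rho)\rho/t^2$ and $2M\gamma(\rho)(\rho^3-2\rho)/t^2$. Both are at most $2M\gamma(\rho)\rho^5/(R^2m)$. On $D$ we have $\rho^2\ge R^2-1$, so this is at most $4M\gamma(R)R^3/m=4R^{-3}$.
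\end{proof}

The recovery map will use the slabs whose boundary passes close to $x$. They are indexed by
\[
\Pi_x=\Pi\cap\big(C_1(x)\setminus C_0(x)\big).
\]
A finite subset of $\R^m$ is called \emph{tame} if it has at most $m/R^2$ points, all of norm at most $2$. For $x\in D$, the Gaussian tail bound gives $\lambda(C_1(x))\lesssim M\gamma(R)/R=m/R^7$. Poisson and Gaussian tail bounds, along with \eqref{conc}, then yield
\begin{equation}
\label{tame}
\nu(D^c)+\sup_{x\in D}\bP[\Pi_x\text{ is not tame}]\le m^{-50}.
\end{equation}

A \emph{test} is a measurable function $T(x,\pi)\in[0,1]$ of a point $x\in\R^m$ and a finite set $\pi\subseteq\R^m$. A family of tests is \emph{small} in either of two cases:
\begin{itemize}
\item it has at most $\exp(m^3)$ members;
\item it is indexed by a subset of $[-m,m]^d$ with $d\le2m^2$, and the dependence on the index is $\exp(m)$-Lipschitz whenever $x\in D$ and $\pi$ is tame.
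\end{itemize}
The next lemma lets us evaluate all these tests as if $x$ were drawn from $\nu$ independently of $\Pi$.

\begin{lem}
\label{Transfer}
Fix at most $2m$ small families of tests. With probability at least $3/4$, one has $Z>0$ and, for every test $T$ in these families,
\[
\Big|\int T(x,\Pi_x)\,d\mu(x)-t_T\Big|\le m^{-9},
\qquad\text{where } t_T=\int\E\,T(x,\Pi_x)\,d\nu(x).
\]
\end{lem}

\begin{proof}
Fix a test $T$ and put $W(x)=w(x)T(x,\Pi_x)\one_{\{\Pi_x\text{ tame}\}}$. This variable depends only on $\Pi\cap C_1(x)$. Since $\Pi_x$ is independent of $\Pi\cap C_0(x)$, we have $\E W(x)\le\E\,T(x,\Pi_x)$. We claim that
\begin{equation}
\label{moment}
\E\Big(\int W\,d\nu\Big)^j\le(t_T+m^{-50})^j,\qquad 1\le j\le m^{15}.
\end{equation}

Fix $x_1,\dots,x_{j-1}$, let $U=\bigcup_{i<j}C_1(x_i)$, and condition on $\Pi\cap U$. This determines $W(x_1)\cdots W(x_{j-1})$, which we may assume to be nonzero. Then all the $x_i$ lie in $D$, and $\Pi\cap U$ consists of at most $m^{16}$ points of norm at most $2$.

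For $x\in D$, write $\theta(x)=\lambda(U\cap C_1(x))$. The conditional expectation of $W(x)$ is always at most $\exp(\theta(x))$, because $\Pi$ still has to miss $C_0(x)\setminus U$. If $\Pi\cap U$ misses $C_1(x)$, the conditional expectation equals the expectation of $W(x)$ given an event of probability $\exp(-\theta(x))$. In both cases,
\begin{equation}
\label{cond}
\E[W(x)\,|\,\Pi\cap U]\le\exp(\theta(x))\big(\E W(x)+\one_{\{\Pi\cap U\cap C_1(x)\ne\emptyset\}}\big).
\end{equation}
By \eqref{conc}, the $\nu$-integral of the indicator is at most $2m^{16}\exp(-(R-1/R)^2/16)\le m^{-100}$.

By \eqref{conc} again, outside a set of $\nu$-measure $\exp(-m/20)$ we have $|\ip x{x_i}|\le m/2$ for all $i<j$, so that $|x\pm x_i|^2\le3.1m$. Any $u\in C_1(x)\cap C_1(x_i)$ satisfies $|\ip u{x\pm x_i}|\ge2(R-1/R)$ for one of the signs. For such $x$,
\[
\theta(x)\le m^{15}M\exp(-0.6R^2)\le m^{-100}.
\]
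On the excluded set, we use $\theta(x)\le\lambda(C_1(x))\le m/40$. The integral of \eqref{cond} over $D$ is therefore at most $t_T+m^{-50}$, and \eqref{moment} follows by induction.

Markov's inequality with $j=m^{15}$ shows that $\int W\,d\nu\le t_T+m^{-10}$, except with probability $\exp(-m^5/3)$. For $x\in D$ and tame $\pi$, our families have a uniform $m^{-10}$-net of cardinality $\exp(O(m^3))$. We take a union bound over the tests $T$ and $1-T$, with $T$ in this net.

Finally, let $Z'=\int w(x)\one_{\{\Pi_x\text{ tame}\}}d\nu(x)$. By \eqref{tame}, and by \eqref{moment} for $T=1$ and $j=2$, both $\E(Z'-1)^2$ and $\E(Z-Z')$ are $O(m^{-50})$. So $Z$ and $Z'$ are $1+O(m^{-10})$ with probability close to one. The upper bound for $1-T$ then gives the matching lower bound for $T$. Dividing by $Z$ and removing the restriction to tame sets cost $O(m^{-10})$.
\end{proof}

\subsection{The recovery map}

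Let $\cD$ be the set of integer powers of two in $[m^{-1/2},R^{-6}]$. For each $\delta\in\cD$, we need a function that responds linearly to small shifts of a truncated Gaussian variable and hardly responds to an untruncated one.

\begin{lem}
\label{Phi}
For $\delta\in\cD$, there is a function $\varphi:\R\to\R$ with Lipschitz derivative that vanishes on $[-R+\delta,R-\delta]$ and satisfies
\begin{gather}
\label{phi1}
\|\varphi^{(i)}\|_\infty\lesssim\delta^{-i}\quad(i=0,1,2),\qquad \int\varphi^2\lesssim\delta,\\
\label{phi2}
\int_{-R}^R\varphi(z+h)\gamma(z)\,dz=\gamma(R)\,h\qquad\text{for }|h|\le\delta,\\
\label{phi3}
\Big|\int_\R\varphi(a+\sigma z)\gamma(z)\,dz\Big|\le\frac\delta m\qquad\text{for }a\in\R,\ \sigma\ge\tfrac12 .
\end{gather}
\end{lem}

\begin{proof}
Define $\omega$ on $[-\delta,\delta]$ by $\omega(-\delta)=0$ and $\omega'(h)=\frac12+\frac12\sin\frac{\pi h}{2\delta}$. Then $\omega(h)-\omega(-h)=h$. With $\kappa(t)=\gamma(R-t)/\gamma(R)$, consider the Volterra equation
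\[
b(h)+\int_{-\delta}^h\kappa'(h-s)b(s)\,ds=\omega'(h),\qquad|h|\le\delta .
\]
The integral operator has norm $O(R\delta)\le1/2$ on bounded functions, so a Neumann series solves it. Since $\omega'$ and $\omega''$ vanish at $-\delta$, so do $b$ and $b'$, and $b^{(i)}$ solves the same equation with right-hand side $\omega^{(i+1)}$ for $i\le2$. Hence $|b^{(i)}|\lesssim\delta^{-i}$. Integrating the equation gives $\int_{-\delta}^h\kappa(h-s)b(s)\,ds=\omega(h)$. We extend $b$ to a function supported on $[-\delta,2\delta]$, with Lipschitz derivative and bounds of the same order.

Let $I=[2\delta,2(n^2+1)\delta]$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $n$ satisfies $|P(0)|\le\cosh(2)\max_I|P|$. The Hahn--Banach theorem provides a signed measure $\vartheta$ on $I$, of total variation at most $4$, with $\int P\,d\vartheta=P(0)$ for all such $P$. The function $\tilde b=b-b*\vartheta$ agrees with $b$ on $(-\infty,\delta]$ and is orthogonal to these polynomials. We set
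\[
\varphi(y)=\tilde b(y-R)-\tilde b(-y-R).
\]
Then \eqref{phi1} holds, and the integral in \eqref{phi2} equals $\gamma(R)(\omega(h)-\omega(-h))$. For \eqref{phi3}, subtract from the $N(a,\sigma^2)$ density its Taylor polynomial of degree $n$ on each of the two intervals supporting $\varphi$. These intervals have length at most $1/16$, and $\|\gamma^{(k)}\|_\infty\le k!$, so the remainder is $O(8^{-n})$. We conclude using $\int|\varphi|\lesssim\delta$.
\end{proof}

The recovery map at scale $\delta$ is
\[
\Delta_\delta(y)=\alpha\sum_{u\in\Pi}\varphi(\ip uy)\,u\ \in\R^m .
\]
We write $\Delta_*$ for $\Delta_\delta$ when $\delta=\delta_*$ is the largest power of two not exceeding $R^{-16}$.

\begin{prop}
\label{Step}
Let $\nu$ be admissible, and fix at most $m$ small families of tests depending on $x$ only. There is a realization of $\Pi$, with at most $2M$ points, all of norm at most $2$, for which $Z>0$ and the following hold.
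\begin{enumerate}
\item[(a)] The integrals of the given tests under $\mu$ and $\nu$ differ by at most $m^{-9}$, and $\|\Cov\mu-\Cov\nu\|_\Sigma\lesssim m^{-6}$.
\item[(b)] For $\delta\in\cD$, $|q|\le1$, and $|f|\le\delta\sqrt m/(8R)$,
\[
\int\min\big\{m,\ip q{\Delta_\delta(x+f)-f}^2\big\}\,d\mu(x)\lesssim R^{12}\delta .
\]
\item[(c)] For each $j\le m$, there is a Borel set $G_j$ with $\mu(G_j^c)\lesssim m^{-1/3}$ such that
\[
\sup_{x\in G_j}\ \sup_{\|f\|_r\le t}\big|\Delta_*(x+f)_j-f_j-\Delta_*(x)_j\big|\le R^{-2}
\]
whenever $1\le r<2$, $t>0$, and $n$ exceeds a number depending only on $r$ and $t$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $k=\lceil m/R^2\rceil$. With probability close to one, $\Pi$ has at most $2M$ points and has two further properties:
\begin{enumerate}
\item[(P1)] each $u\in\Pi$ satisfies $|u|\le2$ and $\|u\|_\infty\le2R/\sqrt m$, and its last $m/2$ coordinates form a vector of norm at least $1/2$;
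\item[(P2)] $\sum_{u\in J}\ip uv^2\le16|v|^2$ for all $v\in\R^m$ and all $J\subseteq\Pi$ with at most $k$ points.
\end{enumerate}
Indeed, the expected number of points violating (P1) is $O(M(m\exp(-2R^2)+\exp(-cm)))$. For (P2), an $i\times m$ matrix with independent $N(0,1/m)$ entries, $i\le k$, has norm above $4$ with probability at most $\exp(-2m)$. The expected number of subsets to consider is at most $kM^k\le\exp(m)$.

We choose a realization which also satisfies Lemma \ref{Transfer}, for the given tests and for those listed below. None of these families depends on $\Pi$.

\smallskip
\emph{Proof of (a).} Add the tests $\frac12+\one_D(x)x_ix_j/(4m)$. The contribution of $D^c$ to the second moments of $\nu$ is $O(m^{-20})$ by \eqref{conc} and \eqref{tame}. Hence each covariance entry changes by $O(m^{-8})$.

\smallskip
\emph{Proof of (b).} Let $\chi$ equal $1$ on $[-\delta/2,\delta/2]$, vanish outside $[-\delta,\delta]$, and be affine in between. When $w(x)\ne0$, we can write $\ip q{\Delta_\delta(x+f)}=S_1+S_2$, where
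\begin{align*}
S_1&=\alpha\sum_{u\in\Pi_x}\chi(\ip uf)\,\varphi(\ip u{x+f})\,\ip uq,\\
S_2&=\alpha\sum_{u\in\Pi}\big(1-\chi(\ip uf)\big)\,\varphi(\ip u{x+f})\,\ip uq .
\end{align*}
The first sum can be restricted to $\Pi_x$ because its terms vanish unless $|\ip ux|\ge R-2\delta$.

For $S_1$, we add the tests $\min\{1,(S_1-\ip qf)^2/m\}$, indexed by $(q,f)$. To evaluate $t_T$, we fix $x$ and let $\Pi$ be random. Outside a set of $\nu$-measure $m^{-100}$,
\begin{equation}
\label{typical}
||x|-\sqrt m|\le R,\qquad|\ip qx|\le R,\qquad|\ip fx|\le R|f| .
\end{equation}
For such $x$, write $f=ax+f'$ and $q=a'x+q'$ with $f',q'\perp x$. Then $|a|\le\delta/(4\sqrt m)$ and $|a'|\le2R/m$. For $u\sim N(0,\Id/m)$, the variable $z=\ip ux$ is independent of the pair $(h,g)=(\ip u{f'},\ip u{q'})$. Its density $\gamma_x$ equals $\gamma\cdot(1+O(R^3/\sqrt m))$ on $[-R,R]$. Set
\[
\Psi(h)=\frac1{\gamma(R)}\int_{-R}^R\chi(az+h)\,\varphi(z+az+h)\,\gamma_x(z)\,dz .
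\]
The integrand is supported where $|z|\ge R-2\delta$, and $\gamma_x\lesssim\gamma(R)$ there. Hence $|\Psi|\lesssim\delta$. If $|h|\le\delta/4$, the cutoff equals $1$, and \eqref{phi1}--\eqref{phi2} give $|\Psi(h)-h|\lesssim R^3\delta/\sqrt m$. Since $h$ has standard deviation at most $\delta/(8R)$, it follows that $\|\Psi(h)-h\|_{L_2}\lesssim R^3\delta/\sqrt m$.

Recall that $\alpha M\gamma(R)=m$, while $\E g^2\le1/m$ and $m\,\E[gh]=\ip{q'}{f'}$. The first two cumulants of $S_1$ are therefore
\begin{align*}
\E S_1&=m\,\E[g\Psi(h)]+O(m|a'|R\delta)=\ip{q'}{f'}+O(R^3\delta)=\ip qf+O(R^3\delta),\\
\Var S_1&\lesssim\alpha^2M\cdot\delta\gamma(R)\cdot\frac1m=\alpha\delta .
\end{align*}
Lemma \ref{Transfer} now gives $\int\min\{m,(S_1-\ip qf)^2\}\,d\mu\lesssim R^6\delta$ for all $(q,f)$ at once.

The sum $S_2$ accounts for signals that are aligned with some of the slabs. It runs over $J=\{u\in\Pi:|\ip uf|>\delta/2\}$. This set has fewer than $k$ points, by (P2) and because $k\delta^2/4\ge16|f|^2$. Thus
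\[
S_2=\alpha\sum_{u\in J}c_u\,\varphi(\ip ux+h_u),\qquad\sum_{u\in J}c_u^2\le16 .
\]
We add the tests $\min\{1,S^2/m\}$, where $S$ runs over \emph{all} sums of this form with $k$ terms and arbitrary parameters $|u|\le2$, $|c_u|\le4$, $|h_u|\le m$. They form a small family of functions of $x$ alone. It therefore suffices to estimate $S_2$ under $\nu$, with its parameters frozen.

Condition on the first $m/2$ coordinates of $x$. By (P1) and (P2), the variables $\ip ux$, $u\in J$, become jointly Gaussian, with standard deviations at least $1/2$ and with a correlation matrix of norm at most $64$. The conditional mean of $S_2$ is $O(\alpha\delta)$ by \eqref{phi3}. Its conditional variance is $O(\alpha^2\delta)$ by Lemma \ref{Hermite} and \eqref{phi1}. Hence $\int\min\{m,S_2^2\}\,d\mu\lesssim R^{12}\delta$, and (b) follows.

\smallskip
\emph{Proof of (c).} Take $\delta=\delta_*$, and let $v(x)$ be the $j$th column of $A(x)-\Id$, where
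\[
A(x)=\alpha\sum_{u\in\Pi_x}\varphi'(\ip ux)\,uu^\top .
\]
For each $j$, add as a test the indicator of the event that $\Pi_x$ is not tame or $\|v(x)\|_\infty>m^{-1/8}$. Let $G_j$ be the set where this test vanishes and $w\ne0$.

Fix $x$ with $||x|-\sqrt m|\le R$ and $|x_j|\le R$, and let $\Pi$ be random. Differentiating \eqref{phi2} gives $\int_{-R}^R\varphi'\gamma=\gamma(R)$, while $\int_{-R}^R|\varphi'|\gamma\lesssim\gamma(R)$. Conditioning on $z=\ip ux$ as before, we find
\[
\E A(x)=\big(1+O(R^3/\sqrt m)\big)\Id+O(R^2)\,\frac{xx^\top}{|x|^2},
\qquad\text{so}\qquad|\E v(x)|\lesssim\frac{R^3}{\sqrt m}.
\]
Given $z\in[-R,R]$, each coordinate of $u$ is Gaussian with mean $O(R/\sqrt m)$ and variance at most $1/m$. The cumulants of order $i\in\{2,4\}$ of each entry of $A(x)$ are thus at most $R^Cm^{1-i}$. Consequently, $\E\|v(x)\|_4^4\le R^C/m$. Markov's inequality, \eqref{tame}, and Lemma \ref{Transfer} give $\mu(G_j^c)\lesssim m^{-1/3}$.

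Now let $x\in G_j$ and $\|f\|_r\le t$. By (P1), $|\ip uf|\le2Rt\,m^{1/2-1/r}\le\delta$ for all $u\in\Pi$ once $n$ is large. Only points of $\Pi_x$ then contribute to $\Delta_*(x+f)$. Taylor's formula, (P1), and (P2) yield
\[
\big|\Delta_*(x+f)_j-f_j-\Delta_*(x)_j\big|\le|\ip{v(x)}f|+C\alpha\delta^{-2}\frac R{\sqrt m}\,t^2 .
\]
By (P2), $|v(x)|\lesssim\alpha/\delta$. For the conjugate exponent $r'>2$ of $r$, interpolation gives $\|v(x)\|_{r'}\le R^Cm^{-(1-2/r')/8}$. Both terms on the right therefore decay like a power of $m$, which proves (c).
\end{proof}

\section{The Main Result}
\label{SecMain}

It remains to repeat the previous step in all dyadic dimensions and to make the covariance exactly the identity.

\begin{thm}
\label{Main}
For every $\eta\in(0,1)$, there is a symmetric log-concave white noise $e$ whose initial segments are $(1-\eta)$-uniformly log-concave and which has the properties below. In (i) and (ii), $m\ge2$ is any power of two and the noise is $(e_1,\dots,e_m)$.
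\begin{enumerate}
\item[(i)] If $\cK=\tau B_2^m$ with $1\le\tau\le\sqrt m$ and if $\|q\|_2\le1$, then
\[
\inf_\Delta\gse_2(\Delta)\le C_\eta\,\ln^4m\;(\tau^2/m)^{1/4}.
\]
\item[(ii)] If $\cK=B_r^m$ with $1\le r<2$ and if $\|q\|_1\le1$, then
\[
\inf_\Delta\gor_2(\Delta)\le C_{\eta,r}/\ln m .
\]
\item[(iii)] There is a Borel map $\Delta:\R^\N\to\R^\N$ satisfying both \eqref{each} and \eqref{all}.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: iteration.} Put $\eps=\eta/8$. Start from the standard Gaussian measure in dimension $2^{n_0}$, with $n_0$ large. At level $n\ge n_0$, Proposition \ref{Step} turns a measure $\nu_n$ on $\R^{2^n}$ into a measure $\mu_n$. We let $\nu_{n+1}$ be the product of $\mu_n$ and the standard Gaussian measure on $\R^{2^n}$.

Level $n$ lowers the constant of uniform log-concavity by $O(n^{-3/2})$, according to Lemma \ref{Convex}. It moves the covariance by $O(2^{-6n})$ in $\|\cdot\|_\Sigma$. We choose $n_0$ so that both series have sum at most $\eps$. In particular, every $\nu_n$ is admissible.

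The tests supplied to Proposition \ref{Step} at level $n$ come from all the earlier levels $n'$, whose slabs are by then fixed. They are the integrands in (b), divided by $2^{n'}$, and the indicators of the sets $G_j$. They form at most $n^2$ small families. By (a), the integral of a test created in dimension $m$ changes by $O(m^{-9})$ in total over all the later levels.

By tightness and a diagonal argument, the finite-dimensional marginals of a subsequence of $(\mu_n)$ converge weakly to those of a symmetric random sequence $X$. Uniform subgaussianity gives $\|\Cov X-\Id\|_\Sigma\le\eps$. The limits are thus nondegenerate and $(1-\eps)$-uniformly log-concave, and the convergence holds in total variation. Consequently, (b) and (c) hold at every level with the law of $(X_1,\dots,X_m)$ in place of $\mu$.

\smallskip
\emph{Step 2: whitening.} Let $\mathcal P$ keep the strictly lower triangular part of a matrix and half of its diagonal. The map $B\mapsto\mathcal P(\Cov X-\Id-BB^\top)$ is a contraction of the ball $\|B\|_\Sigma\le2\eps$. Its fixed point gives a lower triangular matrix $L=\Id+B$ with $LL^\top=\Cov X$. The matrices $L$ and $L^{-1}$, as well as their leading principal submatrices, have norm at most $2$ on every $\ell_r$.

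We define $e=L^{-1}X$. This is a symmetric white noise, uniformly log-concave with constant $(1-\eps)(1-2\eps)^2\ge1-\eta$. Since $L$ is triangular, the first $m$ entries of $y=f+e$ determine those of $Ly=Lf+X$.

\smallskip
\emph{Step 3: the estimates.} Dimensions below $2^{n_0}$ are absorbed in the constants.

For (i), write $\ip qf=\ip{L^{-\top}q}{Lf}$, where $|L^{-\top}q|\le2$ and $|Lf|\le2\tau$. Let $\delta$ be the smallest power of two not below $16R\tau/\sqrt m$. If $\delta\in\cD$, use $\ip{L^{-\top}q}{\Delta_\delta(Ly)}$ truncated to $[-\tau,\tau]$. By (b), its mean squared error is $O(R^{13}\tau/\sqrt m)$. Otherwise $\delta>R^{-6}$, and the map $\ip q\cdot$ already satisfies this bound.

For (ii), estimate $(Lf)_j$ by $\Delta_*(Ly)_j$ truncated to $[-2,2]$. By (c), the error is at most $\min\{4,|\Delta_*(X)_j|+R^{-2}\}$ for all $f\in\cK$, outside an event of probability $O(m^{-1/3})$. By (b) with $f=0$, the supremum of the error has $L_2$-norm $O(R^{-2})$ once $n$ is large in terms of $r$. We conclude by the triangle inequality, since $\|L^{-\top}q\|_1\le2$.

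For (iii), let $\Theta_n$ be the map $\Delta_*$ of level $n$, applied to the first $2^n$ entries of a sequence. Let $g\in\ell_r$ with $r<\infty$. For large $n$, the first $m$ entries of $g$ have Euclidean norm at most $\delta_*\sqrt m/(8R)$. By (b),
\[
\E\min\big\{1,(\Theta_n(X+g)_j-g_j)^2\big\}\lesssim R^{-4}\lesssim n^{-2}.
\]
This is summable, so $\Theta_n(X+g)\to g$ coordinatewise almost surely. In particular, $\Theta_n(X)\to0$ almost surely.

By the Borel--Cantelli lemma, almost surely and for each $j$, the vector $(X_1,\dots,X_m)$ belongs to $G_j$ at all but finitely many levels. When this occurs and $\Theta_n(X)\to0$, property (c) shows that $\Theta_n(X+g)\to g$ coordinatewise for all $g\in\bigcup_{r<2}\ell_r$ simultaneously. Since $L$ preserves each $\ell_r$, the required map is
\[
\Delta(y)=L^{-1}\lim_{n\to\infty}\Theta_n(Ly),
\]
with $\Delta(y)=0$ when the coordinatewise limit does not exist.
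\end{proof}

\begin{rk}
Apply \eqref{all} to the signal whose only nonzero entry is $f_j=-e_j$. It shows that each $e_j$ is almost surely a function of the other entries, although it is uncorrelated with them. The conditional variance that enters the proof of \cite[Lemma 12]{FP} thus tends to zero as $m\to\infty$ in every fixed coordinate direction. The law of $e$ is also singular to all of its nonzero translates, like the measure in \cite{Clo}. For a translation $f\in\ell_2$ this follows from \eqref{each}. For $f\notin\ell_2$, the statistics $\sum_{i\le m}f_iy_i/\sum_{i\le m}f_i^2$ separate the two laws.
\end{rk}

\begin{rk}
The recovery maps are explicit once the slabs and $L$ are known, but the slabs themselves come from a probabilistic argument. The lower bound in \eqref{rate} concerns the hardest functional, and it does not exclude that particular functionals are easier. We have not determined the correct power of $\ln m$ in \eqref{rate}, nor the optimal rate in Theorem \ref{Main}(ii).
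\end{rk}

\end{document}
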